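\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{lmodern}
\setlist{itemsep=0.25em, topsep=0.5em}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Kernel Regularity to Bandit Regret\\ by Taylor Expansion and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Javidi bounded the regret of the LP-GP-UCB algorithm in terms of the Fourier decay of its kernel. Their proof combines eigenvalue estimates from scattered data approximation, a fractional Sobolev embedding, and an earlier regret theorem for the algorithm. We give a direct proof that uses none of these. One Taylor estimate for the complex exponential controls both the information gain and the local smoothness of the objective. A count of cells and samples then bounds the regret, without ever showing that the local polynomial estimators are accurate. Apart from textbook facts, the only result we quote is the standard self-normalized concentration inequality.
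\end{abstract}

\section{Introduction}

A learner seeks the maximum of an unknown function $f$ on $\X=[0,1]^d$. It chooses points $x_1,\dots,x_n$ one at a time and sees only the noisy values $y_i=f(x_i)+\eta_i$. Its loss against a maximizer $x^*$ is the cumulative regret
\[\Reg=\sum_{i=1}^n\big(f(x^*)-f(x_i)\big).\]

If $f$ lies in a reproducing kernel Hilbert space (RKHS), the learner can fit one Gaussian process (GP) model to all of the data, or fit local polynomials (LPs) on small cells. LP-GP-UCB \citep{SJ,LSJ} does both. Lee and Javidi \citep[Theorem~1]{LJ} showed that the decay of the kernel's Fourier transform yields explicit regret rates for this algorithm.

We reprove their theorem in two steps. First, the kernel's feature map is close to a polynomial on each small box, and this is all that we need to know about the kernel. Second, each LP fit makes the algorithm split a cell in one of two ways. If it cuts the cell finely, its own splitting rule guarantees that the children receive tight upper bounds. If it only halves the cell, there are at most $2^d$ children, and we can afford to learn each of them from scratch. The quality of the fit therefore never has to be estimated.

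Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:overview} summarizes the argument. Section~\ref{sec:spectrum} gives the Taylor estimate, and Sections~\ref{sec:global} and~\ref{sec:local} draw its global and local consequences. Section~\ref{sec:hybrid} describes the algorithm and proves the theorem. Section~\ref{sec:discussion} concludes, and the appendices prove the supporting statements.

\subsection{Preliminaries}\label{sec:prelim}

\begin{itemize}
\item The kernel $k(x,y)=k(x-y)$ is real, nonzero, continuous and positive semidefinite on $\mathbb{R}^d$. By Bochner's theorem, $k(x)=\int e^{\mathrm{i}\omega\cdot x}\,d\Lambda(\omega)$ for a finite measure $\Lambda$. Up to normalization, $\Lambda$ is the Fourier transform $\hat k$.

\item Let $\mathcal{F}$ be the complex space $L^2(\Lambda)$, viewed as a real Hilbert space, and let $\phi(x)\in\mathcal{F}$ be the function $\omega\mapsto e^{\mathrm{i}\omega\cdot x}$. Then $\ip{\phi(x)}{\phi(y)}=k(x,y)$, so $k(\cdot,x)\mapsto\phi(x)$ extends to an isometry of the RKHS $\mathcal{H}_k$ into $\mathcal{F}$. Hence every $f\in\mathcal{H}_k$ has the form
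\begin{equation}\label{eq:rep}
f(x)=\ip{g}{\phi(x)},\qquad \norm{g}=\norm{f}_k .
\end{equation}

\item The GP model has a fixed regularizer $\lambda>0$. Its posterior mean and standard deviation at the start of round $t$ are $\mu_t$ and $\sigma_t$. The maximum information gain is $\gamma_n=\max\frac12\log\det(I+K/\lambda)$, taken over the Gram matrices $K$ of $n$ points of $\X$.

\item $\Pi_q$ is the space of real polynomials in $d$ variables of degree at most $q$. A box is a product of intervals in $\X$.

\item Both $X=\tO(Y)$ and $X\lesssim Y$ mean $X\le CY\log^Cn$, with $C$ independent of $n$ and $f$. We take $n$ large throughout. Bounded $n$ is covered by the trivial estimate $\Reg\le2n\norm{f}_k\sqrt{k(0)}$.
\end{itemize}

\subsection{Kernel Regularity in Bandit Optimization}\label{sec:related}

Regret bounds of order $\gamma_n\sqrt n$ go back to the analysis of GP-UCB by Srinivas et al.~\citep{SKKS}. For LP-GP-UCB, this bound and two smoothness bounds, selected by the size of $\gamma_n$, were obtained in \citep{SJ,LSJ}. The proof in \citep{LJ} quotes that theorem and supplies its two inputs. Smoothness comes from a fractional Sobolev embedding. The bound on $\gamma_n$ comes from eigenvalue and interpolation estimates \citep{SW,NWW}, inserted into a theorem of Vakili et al.~\citep{VKP}. That theorem assumes uniformly bounded Mercer eigenfunctions.

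Janz, Akhavan and Tsybakov \citep{JAT} point out that this assumption has not been verified for the Mat\'ern or square-exponential kernel. They obtain sharp rates for $\gamma_n$ without it. For polynomial and exponential decay, they use function space embeddings and sampling inequalities. Their Remark~3 also derives the H\"older embedding for non-integer Mat\'ern smoothness from the feature map $\phi$. Following that remark, Maran and Szepesv\'ari \citep[Appendix~C.1]{MS} approximate the Mat\'ern feature map on a cube by discarding high frequencies and expanding the rest. Our Propositions~\ref{prop:taylor}--\ref{prop:local} use their device, with the degree left free so that exponential decay is covered too. The decomposition into a part of low rank and a part of small trace is as in \citep{VKP,JAT,MS}. We claim no new rate for $\gamma_n$.

Summing regret scale by scale is standard for bandits on metric spaces \citep{KSU,BMSS}. Bounding the number of cells through the samples needed to split them appears in \citep{JBG}. The step we have not seen elsewhere is the distinction between the two kinds of LP split, which lets this counting handle all of LP-GP-UCB.

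\subsection{Overview of Results}\label{sec:overview}

We work in the setting of \citep{LJ}.

\begin{assumption}\label{assump}
The kernel $k$ is known and isotropic, and $\norm{f}_k\le B$. The noise is i.i.d.\ and $\sigma^2$-subgaussian, that is, $\mathbb{E}e^{u\eta_i}\le e^{\sigma^2u^2/2}$ for all real $u$.
\end{assumption}

The definition of subgaussianity by tails, used in \citep{LJ}, changes $\sigma$ by an absolute factor. We consider two kinds of spectral decay, each with a smoothness parameter $\alpha$.
\begin{itemize}
\item[(P)] Outside some ball, $\Lambda$ has a density at most $C\norm{\omega}^{-(\beta+d)}$, where $\beta>0$. Here $\alpha=\beta/2$.
\item[(E)] $\int e^{c\norm{\omega}}\,d\Lambda<\infty$ for some $c>0$. This holds if $\hat k$ decays exponentially or has compact support. Here $\alpha$ is any fixed positive number.
\end{itemize}
Put $q=\lceil\alpha\rceil-1$, $s=\alpha-q$ and $a=\min\{\alpha,1\}$. The number $a$ is called $\alpha_1$ in \citep{LJ}.

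The proof of the theorem has three parts.
\begin{itemize}
\item A Taylor estimate (Proposition~\ref{prop:taylor}) bounds $\gamma_n$ (Proposition~\ref{prop:gain}). This replaces Mercer expansions and interpolation or sampling inequalities.
\item The same estimate gives the local smoothness of $f$ (Proposition~\ref{prop:local}). This replaces the Sobolev embedding.
\item A deterministic argument bounds the regret whenever the algorithm's confidence intervals hold (Proposition~\ref{prop:regret}). Together with a check of those intervals, it replaces the regret theorem of \citep{SJ,LSJ}. It has no cases depending on $\gamma_n$.
\end{itemize}

\section{Main Results}

\subsection{Kernel Spectrum and Taylor Expansion}\label{sec:spectrum}

For an integer $m\ge1$ and $r\in(0,1]$, define
\[\varepsilon_m(r)^2=\int\min\Big\{1,\frac{(\sqrt d\,r\norm{\omega})^m}{m!}\Big\}^2\,d\Lambda(\omega).\]

\begin{proposition}[Polynomial Approximation of the Feature Map]\label{prop:taylor}
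On every box with edges at most $r$, there is a polynomial $P$ of degree less than $m$, with coefficients in $\mathcal{F}$, such that $\norm{\phi(x)-P(x)}\le\varepsilon_m(r)$ throughout the box. Moreover:
\begin{itemize}
\item Under \textup{(P)}, $\varepsilon_m(r)\le C_mr^{\min\{m,\alpha\}}$, with an extra factor $\sqrt{\log(e/r)}$ if $m=\alpha$.
\item Under \textup{(E)}, $\varepsilon_m(r)\le(Cr)^m$, where $C$ does not depend on $m$.
\end{itemize}
\end{proposition}

The proof, in Appendix~\ref{app:taylor}, replaces each exponential by its Taylor polynomial or by zero.

\subsection{Global Structure via Rank and Trace}\label{sec:global}

Applying Proposition~\ref{prop:taylor} on each cube of a grid places all the features near one subspace of low dimension. This limits the information gain.

\begin{proposition}[Information Gain]\label{prop:gain}
Under \textup{(P)}, $\gamma_n=\tO(n^{\frac d{\beta+d}})$. Under \textup{(E)}, $\gamma_n=\tO(1)$.
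\end{proposition}

Both bounds follow from a single inequality, proved in Appendix~\ref{app:gain}.

\subsection{Local Structure via Cauchy--Schwarz}\label{sec:local}

The algorithm takes a H\"older bound $L$ as input. Define
\[V(r)=L(\sqrt d\,r)^a,\qquad W(r)=L(\sqrt d\,r)^\alpha .\]
The H\"older bound serves only to ensure that, on boxes $E$ with edges at most $r$,
\begin{equation}\label{eq:smooth}
\sup_{x,y\in E}|f(x)-f(y)|\le V(r),\qquad \inf_{p\in\Pi_q}\sup_{E}|f-p|\le W(r).
\end{equation}
Let $\kappa=(\alpha+1)/a$. We call $L$ \emph{admissible} if it is bounded away from zero, is $\Oh(\sqrt{\log n})$, and satisfies \eqref{eq:smooth} for $n^{-\kappa}\le r\le1$. In particular, any constant H\"older bound that is a valid input to the algorithm is admissible. An admissible value is always available from $B$ alone.

\begin{proposition}[Local Smoothness]\label{prop:local}
Under \textup{(P)} or \textup{(E)}, the value $L=CB\sqrt{\log n}$ is admissible, where $C$ depends only on $k$, $d$ and $\alpha$. So is $L=CB$, if \textup{(E)} holds or $\alpha$ is not an integer.
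\end{proposition}

The proof is in Appendix~\ref{app:local}. The logarithm takes care of integer $\alpha$, where membership in the H\"older--Zygmund space does not by itself imply \eqref{eq:smooth}.

\subsection{Global-Local Optimization via Counting}\label{sec:hybrid}

\subsubsection{Algorithm Overview}\label{sec:algorithm}

The account of LP-GP-UCB in \citep{LJ} is a summary, so we take the detailed rules from \citep[Algorithms~1 and~2]{SJ}. The inputs are $n,k,B,\sigma,q,s$, a confidence level $\delta$, and an admissible $L$. Let $\Gamma$ be $\gamma_n$, or any upper bound on it of the order given in Proposition~\ref{prop:gain}. The threshold $\rho_0$ and the confidence multipliers $\zeta$ and $\ell$ are defined by
\[V(\rho_0)=\Gamma\sqrt{\frac Ln},\qquad
\zeta=B+\sigma\sqrt{\frac{2\Gamma+2\log(2/\delta)}{\lambda}},\qquad
\ell=C_0\sigma^2\log n\,\log\frac n\delta .\]
The constant $C_0$ depends only on $d$ and $\alpha$ and is fixed in Appendix~\ref{app:coverage}.

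The algorithm keeps a partition of $\X$ into boxes, called cells. Each cell $E$ has a \emph{side} $r_E$, which bounds its edges, and a stored value $u^{(0)}_E$. The first cell is $\X$, with side $1$ and stored value $\infty$. To \emph{split $E$ at length} $r'\le r_E/2$, cut each edge into consecutive pieces of length $r'$, the last possibly shorter. The resulting disjoint boxes are the children of $E$, and they have side $r'$. To \emph{halve} $E$ is to split it at $r_E/2$.

In round $t$, a candidate $x_{t,E}$ is drawn uniformly from each cell $E$. Let $N_t(E)$ be the number of samples lying in $E$, let $\hat\mu_t(E)$ be the mean of their observed values, and let $b_t(E)=\sqrt{\ell/N_t(E)}$. Put
\begin{align*}
u^{(1)}_{t,E}&=\mu_t(x_{t,E})+\zeta\sigma_t(x_{t,E})+V(r_E),\\
u^{(2)}_{t,E}&=\hat\mu_t(E)+b_t(E)+V(r_E),
\end{align*}
with $u^{(2)}_{t,E}=\infty$ if $N_t(E)=0$. The algorithm selects a cell $E$ that maximizes $\min\{u^{(0)}_E,u^{(1)}_{t,E},u^{(2)}_{t,E}\}$. Writing $r=r_E$, it follows the first rule that applies.
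\begin{enumerate}
\item If $r\ge\rho_0$ and $\zeta\sigma_t(x_{t,E})<V(r)$, halve $E$ and store $u^{(1)}_{t,E}$ in its children.
\item If $r\ge\rho_0$ and $b_t(E)\le V(r)$, halve $E$ and store $u^{(2)}_{t,E}$ in its children.
\item If $1/n\le r<\rho_0$ and $b_t(E)\le W(r)$, make an LP split of $E$.
\item Otherwise query $f$ at $x_{t,E}$. We call this a query \emph{from} $E$.
\end{enumerate}
The run ends after $n$ queries.

An \emph{LP split} uses the samples in $E$. For $z\in E$, let $w(z)$ be the vector of least Euclidean norm with $\sum_{x_i\in E}w_i(z)p(x_i)=p(z)$ for all $p\in\Pi_q$. Set
\[\hat f(z)=\sum_{x_i\in E}w_i(z)y_i,\qquad
\err=\sup_{z\in E}\Big\{\big(1+\norm{w(z)}_1\big)W(r)+\sqrt\ell\,\norm{w(z)}_2\Big\}.\]
The cell is split at length $\min\{r/2,\,V^{-1}(\err)\}$, and a child with center $z$ stores $\hat f(z)+2\,\err$. If the weights do not exist, then $\err$ and the stored values are $\infty$.

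\begin{remark}[Conventions]
In \citep{LJ} the widths are required to be confidence widths, but their constants are not specified. Our $\ell$ is larger by a logarithm than the factors printed in \citep{SJ}. This lets us prove coverage although the cells and weights depend on past noise. Proposition~\ref{prop:regret} does not depend on this choice and holds equally for the factors of \citep{SJ}. We read $\hat f$ as the fit on the parent cell, since that is the fit whose error $\err$ bounds. Finally, \citep{SJ} substitutes a plain average in cells with at most $(q+2)^d$ samples. This never happens for large $n$, because Rule~3 requires at least $\ell/W(1)^2\to\infty$ samples.
\end{remark}

\subsubsection{Regret Analysis}

We first record two properties of the algorithm, both proved in Appendix~\ref{app:algorithm}. A cell has \emph{scale} $\rho\in\{1,\frac12,\frac14,\dots\}$ if its side lies in $[\rho,2\rho)$. Children have smaller scale than their parents, so the cells of one scale created during a run are pairwise disjoint.

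\begin{lemma}[Number of Cells]\label{lem:cells}
Every cell has side at least $n^{-\kappa}$, so only $\Oh(\log n)$ scales occur. At most $(2/\rho)^d$ cells have scale $\rho$.
\end{lemma}

\begin{lemma}[Coverage]\label{lem:coverage}
With probability at least $1-\delta$, the following hold in every round:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\mu_t(x)-f(x)|\le\zeta\sigma_t(x)$ for all $x\in\X$;
\item in each current cell $E$, the average noise has absolute value at most $b_t(E)$;
\item at an LP split of $E$, $|\hat f(z)-f(z)|\le\err$ for all $z\in E$.
\end{enumerate}
\end{lemma}

The rest of the argument is deterministic.

\begin{proposition}[Regret under Valid Confidence Intervals]\label{prop:regret}
If \textup{(a)--(c)} hold, then
\[\Reg\lesssim\min\big\{\Gamma\sqrt n,\ n^{1-\frac a{2\alpha+d}}\big\}.\]
\end{proposition}

\begin{proof}
By (a), (b) and \eqref{eq:smooth}, every point $x$ of a current cell $E$ satisfies
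\begin{align}
0&\le u^{(1)}_{t,E}-f(x)\le2\zeta\sigma_t(x_{t,E})+2V(r_E),\label{eq:u1}\\
0&\le u^{(2)}_{t,E}-f(x)\le2b_t(E)+2V(r_E).\label{eq:u2}
\end{align}
If $E$ was created by an LP split, then $V(r_E)\le\err$, so (c) gives
\begin{equation}\label{eq:u0}
0\le u^{(0)}_E-f(x)\le4\,\err .
\end{equation}
Thus all three values of a cell, including those inherited under Rules~1 and~2, bound $f$ from above on that cell. Some cell contains $x^*$, so all three values of the selected cell are at least $f(x^*)$. Each of them, minus $f(x_i)$, therefore bounds the regret of a query $x_i$.

\medskip\noindent\emph{The global bound.}
Let $r_i$ be the side of the cell from which $x_i$ is queried, and let $\tau_i$ be the posterior standard deviation at $x_i$ at that time. Rule~1 did not apply, so $V(r_i)\le\zeta\tau_i+V(\rho_0)$. By \eqref{eq:u1},
\[\Reg\le4\zeta\sum_i\tau_i+2nV(\rho_0).\]
As in \citep{SKKS}, Schur complements give $\sum_i\log(1+\tau_i^2/\lambda)=\log\det(I+K/\lambda)\le2\Gamma$. Since $\tau_i^2\le k(0)$, we get $\sum_i\tau_i^2\lesssim\Gamma$ and hence $\sum_i\tau_i\lesssim\sqrt{n\Gamma}$. Also $\zeta\lesssim\sqrt\Gamma$ and $nV(\rho_0)\lesssim\Gamma\sqrt n$. Therefore $\Reg\lesssim\Gamma\sqrt n$.

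\medskip\noindent\emph{Two kinds of cell.}
Call a cell \emph{loose} if it is $\X$ or was created by an LP split that only halved its parent. Every other cell $E$ satisfies
\[u^{(0)}_E-f(x)\le8V(r_E)\qquad\text{for all }x\in E.\]
Indeed, if Rule~1 or~2 created $E$, then \eqref{eq:u1} or \eqref{eq:u2} for its parent bounds the left side by $4V(2r_E)\le8V(r_E)$. If a finer LP split created $E$, then $\err=V(r_E)$ and \eqref{eq:u0} applies. So a query $x_i$ from a cell that is not loose costs at most $8V(r_i)$.

The first query from a loose cell costs at most $V(1)$. By \eqref{eq:u2}, its $j$th query for $j\ge2$ costs at most $2V(r_E)+2\sqrt{\ell/(j-1)}$. Apart from the terms $2V(r_E)$, a loose cell queried $n_E$ times thus costs $\tO(\sqrt{n_E})$. If the run makes $S$ LP splits, there are at most $1+2^dS$ loose cells. Since $\sum_En_E\le n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
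\Reg\lesssim\sum_ir_i^a+\sqrt{n(1+S)} .
\end{equation}

\medskip\noindent\emph{Counting.}
Let $h=n^{-1/(2\alpha+d)}$, so that $h\ge1/n$ and $nh^{2\alpha}=h^{-d}$. We claim that each scale $\rho$ contributes $\tO(nh^a)$ to $\sum_ir_i^a$ and $\tO(h^{-d})$ to $S$.
\begin{itemize}
\item Suppose $\rho\ge h$. There are at most $(2/\rho)^d\lesssim h^{-d}$ cells, which bounds the contribution to $S$. By Rules~2 and~3, such a cell is queried only while $b_t(E)>\min\{V(r_E),W(r_E)\}\ge L\rho^\alpha$, and hence $\tO(\rho^{-2\alpha})$ times. The contribution to the sum is $\lesssim\rho^{a-2\alpha-d}\le h^{a-2\alpha-d}=nh^a$.
\item Suppose $\rho<h$. The contribution to the sum is at most $n(2h)^a$. By Rule~3, a cell undergoing an LP split contains at least $\ell/W(2h)^2$ samples. The cells are disjoint, so there are at most $nW(2h)^2/\ell\lesssim nh^{2\alpha}=h^{-d}$ such splits.
\end{itemize}
Summing over the $\Oh(\log n)$ scales and using \eqref{eq:split},
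\[\Reg\lesssim nh^a+\sqrt{nh^{-d}}=nh^a+nh^\alpha\le2n^{1-\frac a{2\alpha+d}}.\qedhere\]
\end{proof}

We now obtain \citep[Theorem~1]{LJ}.

\begin{theorem}[Regret of LP-GP-UCB under Spectral Decay]\label{thm:main}
Let Assumption~\ref{assump} hold and let $\delta\in(0,1)$. Run LP-GP-UCB with budget $n$, $q=\lceil\alpha\rceil-1$, $s=\alpha-q$, and the inputs of Section~\ref{sec:algorithm}. The following hold with probability at least $1-\delta$.
\begin{itemize}
\item If $\hat k$ decays exponentially or has compact support, then $\Reg=\tO(\sqrt n)$.
\item If $\hat k(\omega)=\Oh(\norm{\omega}^{-(\beta+d)})$ as $\norm{\omega}\to\infty$, for some $\beta>0$, then
\[\Reg=\begin{cases}\tO\big(n^{\frac{\beta+2d}{2\beta+2d}}\big),&\beta\le2,\\[2pt] \tO\big(n^{\frac{\beta-1+d}{\beta+d}}\big),&\beta>2,\end{cases}
\qquad\text{and also}\qquad\Reg=\tO\big(n^{\frac{\beta+3d}{2\beta+2d}}\big).\]
\end{itemize}
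\end{theorem}

\begin{proof}
An admissible $L$ exists by Proposition~\ref{prop:local}. By Lemma~\ref{lem:coverage}, both bounds of Proposition~\ref{prop:regret} hold with probability at least $1-\delta$. By Proposition~\ref{prop:gain}, the first bound is $\tO(\sqrt n)$ under (E), and under (P) its exponent is $\frac12+\frac d{\beta+d}=\frac{\beta+3d}{2\beta+2d}$. Under (P), the second bound has exponent $1-\frac{\min\{\beta/2,1\}}{\beta+d}$, which gives the two displayed cases.
\end{proof}

\section{Discussion}\label{sec:discussion}

In this proof the global and local views of \citep{LJ} both come from the quantity $\varepsilon_m(r)$. On a grid of boxes it bounds the information gain, and on a single box it bounds the variation of $f$. Only an upper bound on the spectrum is used. As a result, the last rate in Theorem~\ref{thm:main} needs neither the two-sided decay nor the restriction $\beta>2$ under which \citep{LJ} states it. Isotropy can also be weakened to stationarity.

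We have not optimized logarithmic factors, and sharp rates for $\gamma_n$ are in \citep{JAT}. To specialize the theorem to a named kernel, one substitutes its decay rate, for example $\beta=2\nu$ for the Mat\'ern kernel. Those rates are collected in \citep[Proposition~1]{LJ} and play no part in the proof.

\appendix

\section{Spectral Decay, Information Gain and Smoothness}

\subsection{Proof of Proposition~\ref{prop:taylor}}\label{app:taylor}

Fix a point $z$ of the box. At frequencies with $(\sqrt d\,r\norm{\omega})^m\le m!$, put
\[P(x)(\omega)=e^{\mathrm{i}\omega\cdot z}\sum_{j<m}\frac{(\mathrm{i}\omega\cdot(x-z))^j}{j!}.\]
At all other frequencies put $P(x)(\omega)=0$. The coefficients of $P$ are bounded functions of $\omega$, so they lie in $\mathcal{F}$. For real $u$ we have $|e^{\mathrm{i}u}-\sum_{j<m}(\mathrm{i}u)^j/j!|\le|u|^m/m!$, and $\norm{x-z}\le\sqrt d\,r$ on the box. Hence $\norm{\phi(x)-P(x)}\le\varepsilon_m(r)$.

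Under (P), for fixed $m$, the exceptional ball contributes $\Oh(r^{2m})$ to $\varepsilon_m(r)^2$. In polar coordinates, the rest is at most a constant times
\[r^{2m}\int_1^{1/r}u^{2m-2\alpha-1}\,du+\int_{1/r}^\infty u^{-2\alpha-1}\,du .\]
This is $\Oh(r^{2\min\{m,\alpha\}})$ if $m\ne\alpha$, and $\Oh(r^{2\alpha}\log(e/r))$ if $m=\alpha$.

Under (E), the inequality $(c\norm{\omega}/2)^m/m!\le e^{c\norm{\omega}/2}$ gives $\varepsilon_m(r)^2\le(2\sqrt d\,r/c)^{2m}\int e^{c\norm{\omega}}\,d\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Divide $\X$ into $M^d$ equal cubes and apply Proposition~\ref{prop:taylor} on each. The coefficients of the resulting polynomials span a subspace of $\mathcal{F}$ of dimension at most $D=(mM)^d$. Every $\phi(x)$ is within $\varepsilon_m(1/M)$ of this subspace.

Projecting onto the subspace and its orthogonal complement writes any Gram matrix as $K=K_0+K_1$. Both terms are positive semidefinite, with $\operatorname{rank}K_0\le D$ and $\operatorname{tr}K_1\le n\varepsilon_m(1/M)^2$. Each eigenvalue of $K$ is at most $nk(0)$. By Weyl's inequality, those after the $D$ largest sum to at most $\operatorname{tr}K_1$. Using $\log(1+u)\le u$ for these,
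\[2\gamma_n\le(mM)^d\log\Big(1+\frac{nk(0)}\lambda\Big)+\frac n\lambda\,\varepsilon_m(1/M)^2 .\]
Under (P), take $m=\lfloor\alpha\rfloor+1$ and $M=\lceil n^{1/(\beta+d)}\rceil$. Both terms are then $\tO(n^{d/(\beta+d)})$. Under (E), take $m=\lceil\log n\rceil$ and $M=\lceil eC\rceil$, with $C$ from Proposition~\ref{prop:taylor}. Then $\varepsilon_m(1/M)\le1/n$, so $\gamma_n=\Oh(\log^{d+1}n)$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

By \eqref{eq:rep} and Cauchy--Schwarz, $f$ is within $B\varepsilon_m(r)$ of the real polynomial $\ip{g}{P(x)}$ on the box. The left sides in \eqref{eq:smooth} are therefore at most $2B\varepsilon_1(r)$ and $B\varepsilon_{\lceil\alpha\rceil}(r)$. By Proposition~\ref{prop:taylor}, these are $\Oh(Br^a)$ and $\Oh(Br^\alpha)$. An extra factor $\sqrt{\log(e/r)}$ can appear only under (P) with integer $\alpha$, and it is $\Oh(\sqrt{\log n})$ for $r\ge n^{-\kappa}$. \qed

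\section{Cells and Confidence Intervals}\label{app:algorithm}

\subsection{Proof of Lemma~\ref{lem:cells}}

Rules~1 and~2 create sides of at least $\rho_0/2$. This exceeds $n^{-1/a}$ for large $n$, because $\Gamma\ge\gamma_1>0$. In Rule~3 we have $r\ge1/n$ and $\err\ge W(r)$, so the new side is at least $\min\{1/(2n),n^{-\alpha/a}\}$. All these values are at least $n^{-\kappa}$.

If all cells were cubes, the count would follow by comparing volumes. To allow for short pieces, we adjust the volume. Call an edge \emph{full} if its length $l$ equals the side of its cell. Give it weight $2l/\rho-1$ if it is full and $2l/\rho+1$ otherwise. The weight of a cell is the product of its $d$ edge weights, so a cell of side at least $\rho$ has weight at least $1$.

A split cuts an edge into $j$ full pieces and at most one short piece, of total weight at most $2l/\rho-j+1$. If the edge was full, then $j\ge2$. So a split at length at least $\rho$ never increases the total weight. Splitting only the proper ancestors of the cells of scale $\rho$ gives a partition that contains all of those cells. Their number is thus at most the weight of $\X$, which is $(2/\rho-1)^d$. \qed

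\subsection{Proof of Lemma~\ref{lem:coverage}}\label{app:coverage}

We use the self-normalized inequality in its dual form.

\begin{fact}[{\citep{AY}; \citep[Theorem~1]{WWR}}]\label{fact}
Let $(v_i)$ be a predictable sequence in a separable real Hilbert space, and let $(\eta_i)$ be adapted and conditionally $\sigma^2$-subgaussian. Put $G_j=I+\sum_{i\le j}v_i\otimes v_i$. With probability at least $1-\delta'$, for all $j$ and all vectors $\theta$,
\[\Big(\sum_{i\le j}\ip{\theta}{v_i}\eta_i\Big)^2\le\sigma^2\ip{\theta}{G_j\theta}\big(\log\det G_j+2\log(1/\delta')\big).\]
\end{fact}

\noindent\textbf{The GP interval.}
This is the usual argument of \citep{AY}. Take $v_i=\phi(x_i)/\sqrt\lambda$ and $\delta'=\delta/2$. If $j$ queries precede round $t$, put $\theta=G_j^{-1}\phi(x)$. The ridge regression formulas and \eqref{eq:rep} give
\[\sigma_t(x)^2=\ip{\theta}{G_j\theta}\ge\norm{\theta}^2,\qquad
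\mu_t(x)-f(x)=\frac1{\sqrt\lambda}\sum_{i\le j}\ip{\theta}{v_i}\eta_i-\ip{\theta}{g}.\]
Since $\log\det G_j\le2\Gamma$ and $\norm{g}\le B$, Fact~\ref{fact} yields (a).

\medskip\noindent\textbf{The local intervals.}
It suffices to show that, with probability at least $1-\delta/2$, in every round, for every current cell $E$ and every $p\in\Pi_q$,
\begin{equation}\label{eq:noise}
\Big(\sum_{x_i\in E}p(x_i)\eta_i\Big)^2\le\ell\sum_{x_i\in E}p(x_i)^2 .
\end{equation}
Indeed, $p=1$ gives (b). For (c), a solution of least norm lies in the span of its constraints, so $w_i(z)=p(x_i)$ for some $p\in\Pi_q$. Hence the noise in $\hat f(z)$ is at most $\sqrt\ell\,\norm{w(z)}_2$. The weights reproduce $\Pi_q$, so by \eqref{eq:smooth} the bias is at most $(1+\norm{w(z)}_1)W(r)$, as in \citep{Nem}.

Unregularized bounds such as \eqref{eq:noise} can fail for arbitrary adaptive designs \citep{CQRZ}. Here we use that each cell has few candidates. By Lemma~\ref{lem:cells}, the numbers of cells and of rounds are at most a deterministic integer $T=n^{\Oh(1)}$. Without changing the law of the run, draw a list of $T$ candidates for each cell at the moment it is created.

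Let $\psi(x)\in\mathbb{R}^J$ be the vector of monomials of degree at most $q$. Consider a triple $(A,Y,Z)$ of the following kind:
\begin{itemize}
\item $A$ is a cell, specified by its place in the order of creation;
\item $Y$ is the smallest closed box containing $2d$ specified entries of the list of $A$, with repetition allowed;
\item $Z$ is a set of at most $J$ specified entries of that list.
\end{itemize}
There are at most $(T+1)^{1+2d+J}$ specifications. For each one, define $v_i\in\mathbb{R}^Z$ as follows. Suppose $x_i$ is queried from $A$ and lies in $Y$. Suppose also that $\psi(x_i)$ has a unique expansion in $(\psi(z))_{z\in Z}$, with all coefficients in $[-1,1]$. Then $v_i$ is the vector of these coefficients. In every other case $v_i=0$.

Each such sequence is predictable, and $\det G_j\le(1+n)^J$ by Hadamard's inequality. By a union bound, with probability at least $1-\delta/2$, Fact~\ref{fact} holds for all triples with its last factor at most $C_1\log(n/\delta)$. Here $C_1$ depends only on $d$ and $\alpha$.

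Now fix a round, a current cell $E$, and a cell $A$. Let $Q$ index the queries made so far from $A$ that lie in $E$, and suppose $Q\neq\emptyset$. Take $Y\subseteq E$ to be the bounding box of these points. Choose $Z$ among them so that $\psi(Z)$ is a basis of largest volume for the span of $\{\psi(x_i):i\in Q\}$. This is a barycentric spanner \citep{AK}: by Cramer's rule, each of these $\psi(x_i)$ has coefficients in $[-1,1]$.

For $\theta=(p(z))_{z\in Z}$ we then have $\ip{\theta}{v_i}=p(x_i)$ for $i\in Q$, while $v_i=0$ for all other queries so far. Also $\norm{\theta}^2\le\sum_{i\in Q}p(x_i)^2$. Therefore
\[\Big(\sum_{i\in Q}p(x_i)\eta_i\Big)^2\le2C_1\sigma^2\log(n/\delta)\sum_{i\in Q}p(x_i)^2 .\]
Every sample in $E$ was queried from $E$ or from one of its ancestors. By Lemma~\ref{lem:cells}, there are at most $C_2\log n$ such cells $A$, where $C_2$ depends only on $\alpha$. Summing over them with Cauchy--Schwarz gives \eqref{eq:noise}, with $C_0=2C_1C_2$. \qed

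\end{document}
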